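\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Zn}{Z^{(n)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Design Selection by LinUCB:\\ Random Allocation Limits in the Small-Gap Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
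Liu, Tan and Xu showed that when reward gaps are of order $n^{-1/2}$ over $n$ rounds, the sampling distribution of LinUCB approaches the set of D-optimal designs. They asked which design is selected when there are several. We prove that, at almost every time, LinUCB samples from a D-optimal design that maximizes its current estimate of a leverage-weighted reward. This holds for compact action sets, with or without i.i.d.\ contexts, and for any tie-breaking rule. The rescaled estimate converges to a Brownian motion with drift, which gives the limit law of the regret on every fixed compact action set. If the maximizing design is unique for almost every estimate, we obtain the limit law of the whole allocation. This law generalizes the arcsine law, and it is degenerate only if the D-optimal design is unique. It is nondegenerate in two standard models: sufficiently many random unit-norm actions, and arm-specific regressions on continuous covariates. We also identify an intermediate range of gaps, in which LinUCB can estimate a treatment effect consistently and still give the worse of two arms to a fraction $1/\sqrt2$ of its users. Finally, the random selection makes least squares asymptotically non-normal under unequal noise variances, although the design matrix is stable. Weighting by inverse standard deviations restores normality.
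\end{abstract}

\section{Introduction}

A linear bandit algorithm earns rewards and runs an experiment at the same time. Its \emph{sampling allocation} determines who receives which action, how much regret is incurred, and what can be inferred afterwards. For multi-armed bandits, optimism makes this allocation predictable: the pull counts of UCB are deterministic to first order, even when the arms cannot be told apart \citep{KZ21,KZ24,HKZ24}. This property underlies the existing theory of inference after UCB.

\citet{LTX26} began the corresponding study of LinUCB in the \emph{small-gap regime}, where the gaps are $O(n^{-1/2})$ at horizon $n$. For a finite action set, they proved that the empirical sampling distribution approaches the set $\mathcal P_D$ of D-optimal designs. If $\mathcal P_D$ is a single point, this determines both the allocation and the regret constant. Otherwise it determines the information matrix, and confines the regret constant to an interval. They left the following question open.

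\begin{quote}\emph{When several designs are D-optimal, which one does LinUCB use, and what is its regret?}\end{quote}

Nonuniqueness is common. We show that it typically occurs when feature vectors are normalized and there are enough of them. It always occurs in the disjoint model of \citet{LCLS10} with continuous covariates, where the small-gap regime is the neighborhood of the hypothesis of no treatment effect.

We show that LinUCB optimizes two objectives in lexicographic order. First it maximizes the determinant of the information matrix. Then it uses all remaining freedom to act greedily on its current estimate. On a fixed action set, let $\pi^z$ be the D-optimal design with the largest mean reward under the parameter $z$, and suppose that it is unique for almost every $z$. If the true parameter is $\theta_0/\sqrt n$, the empirical sampling distribution satisfies
\[
\pi_n\Rightarrow\int_0^1\pi^{Z_s}\,\dd s ,
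\]
where $Z$ is a Brownian motion with drift $\theta_0$. The confidence radius does not appear in this limit, so a larger bonus does not remove the randomness. Table~\ref{tab} summarizes the picture.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{3.6cm}p{5.4cm}p{5.4cm}}
\toprule
&\textbf{Small gaps}&\textbf{Intermediate gaps}\\
\midrule
\textbf{Size of the gaps}&$n^{-1/2}$&Between $n^{-1/2}$ and $(\beta_n/n)^{1/2}$\\
\textbf{Information matrix}&D-optimal&D-optimal\\
\textbf{Rescaled estimate}&Brownian motion with drift $\theta_0$&The line $s\theta_0$\\
\textbf{Allocation}&$\int_0^1\pi^{Z_s}\dd s$&Best D-optimal designs for $\theta_0$\\
\textbf{Normalized regret}&Law supported on the whole interval of D-optimal regrets&Left endpoint of that interval\\
\bottomrule
\end{tabular}
\caption{Limits of LinUCB with squared radius $\beta_t$, on a fixed action set with constant noise variance}
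\label{tab}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \textbf{A selection principle.} Theorem~\ref{thm:main} identifies the second objective of LinUCB for compact action sets and i.i.d.\ contexts. It gives the limit law of the allocation in every \emph{regular} model, meaning that $\pi^z$ is unique for almost every $z$.

\item \textbf{The limit law of the regret.} Corollary~\ref{cor:regret} needs no regularity. On every fixed compact action set it gives the limit law of the normalized regret, whose support is the entire interval found by \citet{LTX26}. Proposition~\ref{prop:bayes} shows that this regret is Bayes optimal among all policies that accumulate information D-optimally.

\item \textbf{Random limits in standard models.} Theorem~\ref{thm:models} proves regularity and nonuniqueness for random unit-norm actions and for the disjoint model. With contexts, the second objective weights the reward by leverage. This can reverse the intended assignment for most users (Corollary~\ref{cor:wrong}).

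\item \textbf{Inference under unequal variances.} For finite regular action sets with several D-optimal designs, least squares is asymptotically non-normal at the null for almost every profile of noise variances. Theorem~\ref{thm:inference} identifies the limit and gives a weighted estimator that is asymptotically normal.
\end{itemize}

\subsection{Related Works}

\textbf{Allocation and inference for optimistic algorithms.}
The closest work is \citet{LTX26}. We use their potential $(\det V_t)^{1/d}$ and their application of the arithmetic--geometric mean inequality. They treat the estimated reward as an error term. We keep this term, and the selection rule comes from it. For a fixed parameter, \citet{FTW25} analyze the design matrix of LinUCB on the unit ball and prove a central limit theorem, and \citet{BAJC26} bound its growth on curved action sets. Stability of the design matrix \citep{LW82} and its directional version \citep{SZ26} are the usual routes to inference. Our results separate stability of the design matrix from stability of the allocation.

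\textbf{Random allocations.}
Thompson sampling has random allocation limits when gaps are small or zero \citep{FG21,KW24}. \citet{CL26} show that minimax-optimal multi-armed algorithms have pull counts with standard deviation of order $n$, and that enlarging the bonus of UCB reduces this order. \citet{GX26} give a numerical example of policy instability for LinUCB under misspecification. The randomness found here occurs in correctly specified models and persists under polynomially large bonuses.

\textbf{Sequential optimal design.}
Greedy variance maximization goes back to \citet{Wynn70}. \citet{Atk82} uses optimal design criteria to balance covariates, and \citet{ZDLB21} use reward-free LinUCB to design contextual experiments. \citet{Pro00} adds a multiple of the variance function to the estimated reward, and \citet{MP17} study covariate-adaptive compromises between information and regret. These two papers concern a fixed parameter and deterministic limits. Our comparison with a randomized reference policy is in the spirit of the drift-plus-penalty method for queueing networks \citep{Nee10}.

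\textbf{Variance stabilization.}
Weighting observations to stabilize the quadratic variation of a martingale is an established idea \citep{LvdL16,HH21}. The estimator in Theorem~\ref{thm:inference}(iii) applies it to LinUCB.

\subsection{Outline of the Paper and Notation}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} states the selection theorem, derives its consequences and presents the steps of its proof. Section~\ref{sec:inference} treats inference, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in Appendix~\ref{app}.

We write $|a|$ for the Euclidean norm, $\|a\|_B=(a^\top Ba)^{1/2}$, and $\|B\|$ for the operator norm. The symbol $\Rightarrow$ denotes convergence in law. Probability measures on compact spaces carry the $1$-Wasserstein metric $W_1$, and paths carry the Skorokhod topology. Constants $c,C>0$ may depend on the model and the radius sequence, but not on $n$ or $t$.

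\section{Preliminaries}\label{sec:prelim}

\subsection{Triangular-Array Linear Bandits with Contexts}

In round $t\le n$ of the $n$th instance, the learner sees a context $x_t\in\mathcal X$, chooses an arm $k_t\in\mathcal K$, and observes
\[
Y_t=\langle A_t,\theta_\star^{(n)}\rangle+\eta_t,\qquad A_t=\phi(x_t,k_t)\in\RR^d .
\]
We omit the index $n$ from most random variables. Let $\mathcal F_t$ be the history after round $t$, and let $\mathcal H_t=\sigma(\mathcal F_{t-1},x_t,k_t)$. The context $x_t$ has law $P$ and is independent of $\mathcal F_{t-1}$. A \emph{fixed action set} $\mathcal A\subset\RR^d$ is the case in which $\mathcal X$ is a point, $\mathcal K=\mathcal A$ and $\phi(x,a)=a$.

A \emph{design} is a probability measure $\pi(\dd x,\dd k)=P(\dd x)\pi(\dd k\mid x)$ on $\mathcal X\times\mathcal K$. Its information matrix is $M(\pi)=\int\phi\phi^\top\dd\pi$.

\begin{assumption}[Features]\label{ass:features}
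The spaces $\mathcal X$ and $\mathcal K$ are compact metric spaces, $\phi$ is continuous, and some design has a nonsingular information matrix.
\end{assumption}

\begin{assumption}[Noise]
Given $\mathcal H_t$, the noise $\eta_t$ is centered and $\sigma$-subgaussian. There is a continuous function $v>0$ such that $\EE[\eta_t^2\mid\mathcal H_t]-v(x_t,k_t)$ is bounded in absolute value, for all $t\le n$, by a deterministic sequence tending to zero with $n$.
\end{assumption}

The noise is \emph{homoskedastic} if $v$ is a constant $\sigma_\eta^2$.

\subsection{The LinUCB Algorithm}

For a fixed $\lambda>0$, put $V_t=\lambda I_d+\sum_{u\le t}A_uA_u^\top$ and $\widehat\theta_t=V_t^{-1}\sum_{u\le t}A_uY_u$. LinUCB chooses
\[
k_t\in\argmax_{k\in\mathcal K}\Big\{\langle\phi(x_t,k),\widehat\theta_{t-1}\rangle+\sqrt{\beta_t}\,\|\phi(x_t,k)\|_{V_{t-1}^{-1}}\Big\},
\]
with ties broken by any nonanticipating rule.

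\begin{assumption}[Radius]\label{ass:radius}
The sequence $\beta_t>0$ is deterministic, and for some $\alpha\in[0,1)$ we have $\beta_{\lfloor st\rfloor}/\beta_t\to s^\alpha$ for every $s>0$. In addition, one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $\liminf_t\beta_t/\log t>\sigma^2d$;
\item $\phi$ takes finitely many values and $\beta_t/\log\log t\to\infty$.
\end{enumerate}
\end{assumption}

The standard choice $\beta_t\sim\sigma^2(d+2)\log t$ satisfies (a). The explicit radius of \citet{LTX26} satisfies (b) on their finite action sets.

\begin{assumption}[Gaps]\label{ass:gaps}
We have $\theta_\star^{(n)}=\bar\theta+\kappa_n\theta_0/\sqrt n$, where $\langle\phi(x,k),\bar\theta\rangle$ does not depend on $k$. Either $\kappa_n\equiv1$ (the \emph{small-gap regime}), or $\kappa_n\to\infty$ and $\kappa_n=o(\sqrt{\beta_n})$ (the \emph{intermediate regime}).
\end{assumption}

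The vector $\bar\theta$ is a baseline shared by all arms, and it may be zero.

\subsection{Empirical Sampling Distributions}

The empirical sampling distribution is $\pi_n=n^{-1}\sum_{t\le n}\delta_{(x_t,k_t)}$. The design in use will change over time, so we also record when each sample is taken. Let $\Pi^{(n)}$ be the probability measure on $[0,1]\times\mathcal X\times\mathcal K$ that equals $\dd s\,\delta_{(x_t,k_t)}$ for $(t-1)/n\le s<t/n$. Its marginal on $\mathcal X\times\mathcal K$ is $\pi_n$. We study it jointly with the rescaled estimate
\[
\Zn_s=\frac{\lfloor ns\rfloor}{\kappa_n\sqrt n}\big(\widehat\theta_{\lfloor ns\rfloor}-\bar\theta\big),\qquad 0\le s\le1 .
\]

\section{Design Selection and Regret Analysis of LinUCB}\label{sec:main}

\subsection{The Selected Design}

Let $\mathcal P_D$ be the compact convex set of designs that maximize $\log\det M(\pi)$. By strict concavity of $\log\det$, they share one information matrix $M^\star$. Call $\|a\|_\star=\|a\|_{(M^\star)^{-1}}$ the \emph{leverage} of $a$, and put $q(x)=\max_k\|\phi(x,k)\|_\star$. The argument of \citet{KW60} gives
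\begin{equation}\label{eq:KW}
\int q^2\,\dd P=d,\qquad \|\phi(x,k)\|_\star=q(x)\quad\pi\text{-a.s., for every }\pi\in\mathcal P_D .
\end{equation}
Indeed, first-order optimality gives $\int\|\phi\|_\star^2\,\dd\pi\le d$ for every design, with equality on $\mathcal P_D$. A design that chooses an arm of maximal leverage at each $x$ shows that $\int q^2\dd P\le d$. Both claims then follow from $\|\phi\|_\star\le q$.

Define the leverage-weighted mean action, its range over $\mathcal P_D$, and the support function of that range:
\[
m(\pi)=\frac1{\sqrt d}\int\|\phi\|_\star\,\phi\,\dd\pi,\qquad
\mathcal B=m(\mathcal P_D),\qquad h(z)=\max_{b\in\mathcal B}\langle b,z\rangle .
\]
On a fixed action set, \eqref{eq:KW} shows that $m(\pi)$ is the ordinary mean action for every $\pi\in\mathcal P_D$. The D-optimal designs that are greedy for $z$ form the set
\[
F(z)=\argmax_{\pi\in\mathcal P_D}\ \langle m(\pi),z\rangle .
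\]
The convex function $h$ is differentiable at almost every $z$. At such a point, $m(\pi)=\nabla h(z)$ for all $\pi\in F(z)$. We call the model \emph{regular} if $F(z)$ consists of a single design $\pi^z$ for almost every $z$.

\begin{theorem}[Design selection by LinUCB]\label{thm:main}
Under Assumptions~\ref{ass:features}--\ref{ass:gaps}, the sequence $(\Zn,\Pi^{(n)})$ is tight. Every limit point in law has the form $(Z,\dd s\,\nu_s)$, where, almost surely,
\begin{equation}\label{eq:selection}
\nu_s\in F(Z_s)\qquad\text{for almost every }s\in[0,1].
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item In the small-gap regime with homoskedastic noise,
\begin{equation}\label{eq:Z}
Z_s=s\theta_0+\sigma_\eta(M^\star)^{-1/2}W_s
\end{equation}
for a standard Brownian motion $W$. Moreover, $m(\pi_n)\Rightarrow\int_0^1\nabla h(Z_s)\,\dd s$, and the law of this limit has support $\mathcal B$.
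\item If, in addition to the conditions in (i), the model is regular, then
\[
(\Zn,\pi_n)\Rightarrow\Big(Z,\ \int_0^1\pi^{Z_s}\,\dd s\Big).
\]
The limiting allocation is deterministic if and only if the D-optimal design is unique.
\item In the intermediate regime, $Z_s=s\theta_0$ and $\operatorname{dist}_{W_1}(\pi_n,F(\theta_0))\xrightarrow{\PP}0$.
\end{enumerate}
\end{theorem}

The bonus sees past actions only through $V_t$. It penalizes any departure from $M^\star$, but it cannot distinguish two designs that both produce $M^\star$. The estimated reward decides between them, however small it is relative to the bonus.

\begin{remark}[Arcsine law]\label{rem:arcsine}
For $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$, a design is D-optimal exactly when each pair $\pm e_i$ has mass $1/d$. Thus $\pi^z$ is uniform on the actions $\operatorname{sgn}(z_i)e_i$. At $\theta_0=0$, the variables $d\,\pi_n(e_i)$ converge to the times that $d$ independent Brownian motions spend above zero. These are independent arcsine variables.
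\end{remark}

\begin{remark}[Larger bonuses]
Suppose that the model in (ii) is a finite action set with several D-optimal designs. Then some pull count has standard deviation of order $n$, even for $\beta_t=t^{0.99}$. For multi-armed UCB with this radius, \citet{CL26} prove the bound $O(n\log n/\sqrt{\beta_n})$.
\end{remark}

\subsection{Regret Analysis on Fixed Action Sets}

For a fixed action set, let $\mathcal R_n=\sum_{t\le n}\max_{a\in\mathcal A}\langle a-A_t,\theta_\star^{(n)}\rangle$ and $\Delta(a)=\max_{b\in\mathcal A}\langle b-a,\theta_0\rangle$. For finite $\mathcal A$, Proposition~1 of \citet{LTX26} states that $\mathcal R_n/\sqrt n$ approaches the interval
\[
\mathcal I=\Big\{\int\Delta\,\dd\pi:\pi\in\mathcal P_D\Big\}.
\]

\begin{corollary}[Limit law of the pseudo-regret]\label{cor:regret}
Let $\mathcal A$ be any fixed compact action set, and suppose that Assumptions~\ref{ass:features}--\ref{ass:gaps} hold. In the small-gap regime with homoskedastic noise,
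\[
\frac{\mathcal R_n}{\sqrt n}\Rightarrow\max_{a\in\mathcal A}\langle a,\theta_0\rangle-\int_0^1\langle\nabla h(Z_s),\theta_0\rangle\,\dd s ,
\]
with $Z$ as in \eqref{eq:Z}. All moments converge, and the limit law has support $\mathcal I$. In the intermediate regime, $\mathcal R_n/(\kappa_n\sqrt n)\xrightarrow{\PP}\min\mathcal I$.
\end{corollary}

\begin{proof}
We have $\mathcal R_n/(\kappa_n\sqrt n)=\int\Delta\,\dd\pi_n$, a bounded continuous function of $\pi_n$. On $\mathcal P_D$ this function equals $\max_a\langle a,\theta_0\rangle-\langle m(\pi),\theta_0\rangle$. All limit points of $\pi_n$ lie in $\mathcal P_D$, so the claims follow from Theorem~\ref{thm:main}.
\end{proof}

If $\mathcal A=-\mathcal A$, the small-gap limit is nondegenerate for every $\theta_0\ne0$. Indeed, changing the signs of actions preserves D-optimality and can give the mean reward either sign.

For the unit ball, $M^\star=I_d/d$, so $|m(\pi)|\le d^{-1/2}$ on $\mathcal P_D$. Uniform designs on orthonormal bases attain this bound in every direction. Hence $h(z)=|z|/\sqrt d$ and
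\[
\frac{\mathcal R_n}{\sqrt n}\Rightarrow|\theta_0|-\frac1{\sqrt d}\int_0^1\frac{\langle Z_s,\theta_0\rangle}{|Z_s|}\,\dd s,\qquad Z_s=s\theta_0+\sigma_\eta\sqrt d\,W_s .
\]

We next compare LinUCB with other ways of selecting among D-optimal designs. Call a sequence of policies \emph{D-efficient} if, for every $\theta_0$,
\[
\max_{t\le n}\Big\|\sum_{u\le t}A_uA_u^\top-tM^\star\Big\|=o_\PP(n).
\]

\begin{proposition}[Optimality of the selection]\label{prop:bayes}
Let $\mathcal A$ be a compact set spanning $\RR^d$. Let $\theta_\star^{(n)}=\theta_0/\sqrt n$, and let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$. Under Assumption~\ref{ass:radius}, LinUCB is D-efficient. For every prior $\theta_0\sim\mathcal N(0,\rho(M^\star)^{-1})$ with $\rho>0$, the regret $\mathcal R_n'$ of any D-efficient sequence of policies satisfies
\[
\liminf_n\frac{\EE\mathcal R_n'}{\sqrt n}\ge\lim_n\frac{\EE\mathcal R_n}{\sqrt n}.
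\]
\end{proposition}

The proof is in Appendix~\ref{app:bayes}.

\subsection{Random Limits in Two Standard Models}

In the \emph{disjoint model} of \citet{LCLS10}, each of $K\ge2$ arms has its own linear regression on the covariates. We take a compact set $\mathcal X\subset\RR^p$ with $p\ge1$, and set $f(x)=(1,x)$ and $\phi(x,k)=e_k\otimes f(x)$. A parameter $z$ then consists of $K$ blocks $z_1,\dots,z_K$. Put $G=\int ff^\top\dd P$ and $\ell(x)=\|f(x)\|_{G^{-1}}$.

\begin{theorem}[Regularity and nonuniqueness]\label{thm:models}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\mathcal A$ consist of $K\ge d$ independent uniform points on the unit sphere of $\RR^d$, where $d\ge2$. Almost surely, $\mathcal A$ is regular. There are universal constants $C_0,c_0>0$ such that, if $K\ge C_0d^2$, the D-optimal design is nonunique with probability at least $1-e^{-c_0K}$.
\item If $P$ has a density, the disjoint model is regular and its D-optimal design is nonunique. When the blocks of $z$ are distinct, the problem
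\begin{equation}\label{eq:LP}
\max_\pi\ \sum_k\int\pi(k\mid x)\,\ell(x)\,\langle f(x),z_k\rangle\,\dd P
\quad\text{subject to}\quad
\int\pi(k\mid x)ff^\top\dd P=\frac GK\ \text{ for all }k
\end{equation}
has a unique solution. This solution is $\pi^z$, and it does not randomize.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:models}. In both nonunique cases, Theorem~\ref{thm:main}(ii) gives a random limiting allocation. In the disjoint model, LinUCB balances the first two moments of the covariates across arms. It therefore earns the same leading-order reward as uniform randomization. Its individual assignments, however, can be systematically wrong.

\begin{corollary}[Most users receive the worse arm]\label{cor:wrong}
Consider the disjoint model with two arms and $x$ uniform on $[-1,1]$. Suppose that Assumptions~\ref{ass:features}--\ref{ass:gaps} hold in the intermediate regime, and that the mean reward of arm~1 minus that of arm~2 is $\kappa_nx/\sqrt n$. Then $\sqrt n(\widehat\theta_n-\theta_\star^{(n)})/\kappa_n\xrightarrow{\PP}0$, but the limiting policy chooses the worse arm exactly when $0<|x|<1/\sqrt2$. The fraction of rounds in which LinUCB chooses the worse arm converges in probability to $1/\sqrt2$.
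\end{corollary}

\begin{proof}
Here $\ell(x)=\sqrt{1+3x^2}$. Write $u(x)=\pi(1\mid x)-\pi(2\mid x)$. At $z=\theta_0$, problem \eqref{eq:LP} asks us to maximize $\int_{-1}^1u(x)x\ell(x)\,\dd x$ over functions $|u|\le1$ orthogonal to $1,x,x^2$. On this set the objective equals
\[
\int_{-1}^1u(x)\,x\big(\sqrt{1+3x^2}-\sqrt{5/2}\big)\,\dd x .
\]
The integrand is maximized pointwise by $u(x)=\operatorname{sgn}\big(x(2x^2-1)\big)$. This function is feasible, because it is odd and $\int_0^1u(x)x\,\dd x=-\frac14+\frac14=0$. Now apply Theorem~\ref{thm:main}(iii). The set of wrong assignments has boundary $\{x=0\}$, which has limiting mass zero.
\end{proof}

\subsection{Main Steps in the Proof of Theorem~\ref{thm:main}}\label{sec:steps}

Whenever LinUCB passes over an action with a higher estimated reward, the action it chooses adds more to the determinant. Suppose that it persistently collected less estimated weighted reward than some D-optimal design. Its determinant would then grow faster than the D-optimal rate, which is impossible. We make this argument precise in four steps, proved in Appendices~\ref{app:growth}--\ref{app:selection}. Assumptions~\ref{ass:features}--\ref{ass:gaps} are in force throughout.

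Replace $\phi$ by $(M^\star)^{-1/2}\phi$ and each parameter $\theta$ by $(M^\star)^{1/2}\theta$. This preserves the indices and the pairing $\langle m(\pi),z\rangle$. We may therefore assume that $M^\star=I_d$, with a fixed matrix $V_0\succ0$ in place of $\lambda I_d$. Put
\[
\|a\|_t=\|a\|_{V_{t-1}^{-1}},\quad g_t=\widehat\theta_t-\bar\theta,\quad y_t=(\det V_t)^{1/d},\quad
r_n=\lceil n^{1/4}\rceil,\quad\varepsilon_n=\frac{\kappa_n}{\sqrt{\beta_n}}\to0 .
\]
The baseline $\bar\theta$ cancels from comparisons between arms. Hence every feature vector $b$ available in round $t$ satisfies
\begin{equation}\label{eq:index}
\sqrt{\beta_t}\,\big(\|A_t\|_t-\|b\|_t\big)\ge\langle b-A_t,g_{t-1}\rangle .
\end{equation}
Fix $\alpha'\in(\alpha,1)$. Potter's bound and the uniform convergence theorem for regularly varying sequences \citep[Sections~1.5 and~1.9]{BGT87} give
\begin{equation}\label{eq:potter}
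\frac{\beta_n}{\beta_t}\le C\Big(\frac nt\Big)^{\alpha'}\quad(1\le t\le n),\qquad
\max_{\tau n\le t\le n}\Big|\frac{\beta_t}{\beta_n}-\Big(\frac tn\Big)^\alpha\Big|\to0\quad(0<\tau<1).
\end{equation}
In particular $\beta_n=o(n)$, so $\sqrt n=o(\varepsilon_nn)$.

\subsubsection*{Step 1: Linear growth of information}

\begin{lemma}\label{lem:growth}
For some $c>0$, the event $\mathcal E_n=\{V_t\succeq ctI_d\text{ for all }r_n\le t\le n\}$ has probability tending to one. Moreover, $\sup_s|\Zn_s|=O_\PP(1)$.
\end{lemma}

\subsubsection*{Step 2: A determinant inequality that retains the reward}

Fix $\pi^1,\dots,\pi^J\in\mathcal P_D$, and let $j_t\in\{1,\dots,J\}$ be $\mathcal F_{t-1}$-measurable. Write $\mathsf E_t$ for the average over $b=\phi(x_t,k)$ with $k\sim\pi^{j_t}(\cdot\mid x_t)$, all other variables being held fixed. The estimated reward that LinUCB gives up relative to this reference design enters through
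\[
D_t=\frac{y_{t-1}}{d\sqrt{\beta_t}}\ \mathsf E_t\Big[\big(\|A_t\|_t+\|b\|_t\big)\langle b-A_t,g_{t-1}\rangle\Big].
\]

\begin{proposition}[Determinant inequality]\label{prop:det}
There are random variables $U_n=O_\PP(\sqrt n)$ such that, on $\mathcal E_n$, for all $r_n<t\le n$,
\begin{gather}
t+\sum_{u=r_n+1}^tD_u-U_n\ \le\ y_t\ \le\ \frac{\tr V_t}d\ \le\ t+U_n,\label{eq:det}\\
|D_t|\le C\varepsilon_n(n/t)^{(1+\alpha')/2}\sup_s|\Zn_s| .\label{eq:Dbound}
\end{gather}
The constant $C$ does not depend on the reference designs.
\end{proposition}

\subsubsection*{Step 3: The inequality at scale $n$}

At scale $n$ the terms $D_t$ are negligible, and \eqref{eq:det} forces D-optimality at all times. In the original coordinates, define
\[
\Sigma(\pi)=(M^\star)^{-1}\Big(\int v\,\phi\phi^\top\dd\pi\Big)(M^\star)^{-1}.
\]

\begin{lemma}\label{lem:first}
We have
\begin{equation}\label{eq:stable}
\max_{t\le n}\|V_t-tM^\star\|=o_\PP(n).
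\end{equation}
The sequence $(\Zn,\Pi^{(n)})$ is tight. In every limit point $(Z,\dd s\,\nu_s)$, the path $Z$ is continuous and $\nu_s\in\mathcal P_D$ for almost every $s$. In the intermediate regime, $Z_s=s\theta_0$. In the small-gap regime, $Z_s-s\theta_0$ is a martingale started at zero, with quadratic variation $\int_0^s\Sigma(\nu_u)\,\dd u$.
\end{lemma}

\subsubsection*{Step 4: The inequality at scale $\varepsilon_nn$}

The terms of order $n$ at the two ends of \eqref{eq:det} cancel exactly. We can therefore divide by $\varepsilon_nn$ without knowing a rate of convergence in \eqref{eq:stable}. Choosing the reference design greedily gives the following.

\begin{proposition}\label{prop:selection}
Every limit point in Lemma~\ref{lem:first} satisfies, almost surely,
\[
\int_0^1s^{-(1+\alpha)/2}\big[h(Z_s)-\langle m(\nu_s),Z_s\rangle\big]\,\dd s\le0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
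Since $\nu_s\in\mathcal P_D$, the integrand in Proposition~\ref{prop:selection} is nonnegative. It therefore vanishes almost everywhere, which is \eqref{eq:selection}. The corresponding limit point of $\pi_n$ is $\int_0^1\nu_s\,\dd s$. In the intermediate regime this measure belongs to the closed convex set $F(\theta_0)$, which proves (iii).

In the setting of (i), $\Sigma(\nu_s)=\sigma_\eta^2(M^\star)^{-1}$, so L\'evy's characterization gives \eqref{eq:Z}. Each $Z_s$ with $s>0$ has a density. By Fubini's theorem, $Z$ spends no time in any given Lebesgue-null set. Thus $m(\nu_s)=\nabla h(Z_s)$ for almost every $s$, and $\nu_s=\pi^{Z_s}$ in the regular case. This determines the laws of all the relevant limit points and proves the convergence in (i) and (ii).

It remains to identify the support, which is clearly contained in $\mathcal B$. We have $\langle\nabla h(z),z\rangle=h(z)$ on a dense set, so $\mathcal B$ is the closed convex hull of the gradients of $h$. It thus suffices to show that every finite convex combination $\sum_jw_j\nabla h(z^j)$ is in the support. Choose a continuous path from the origin that rests at each $z^j$ for a time arbitrarily close to $w_j$. The process $Z$ stays in any uniform neighborhood of this path with positive probability. The gradient of a convex function is continuous relative to the set where it exists. Hence $\int_0^1\nabla h(Z_s)\dd s$ is arbitrarily close to $\sum_jw_j\nabla h(z^j)$ with positive probability.

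Finally, suppose that the limit in (ii) is deterministic. Then $\mathcal B$ is a point, so $F(z)=\mathcal P_D$ for all $z$, and regularity makes $\mathcal P_D$ a single design. The converse is immediate.
\end{proof}

\section{Statistical Inference under Unequal Noise Variances}\label{sec:inference}

In the small-gap regime, $\sqrt n(\widehat\theta_n-\theta_\star^{(n)})=\Zn_1-\theta_0$. For homoskedastic noise, Theorem~\ref{thm:main} therefore extends the central limit theorem of \citet{LTX26} to compact action sets and contexts. The random selection has no effect there, because all D-optimal designs give the same covariance. With unequal variances, the estimate selects a design and that design sets the variance of the estimate's next increments.

\subsection{The Limit of Least Squares and a Corrected Estimator}

Let $\mathcal A$ be finite, and let $N_t(a)$ be the number of pulls of $a$ up to time $t$. Define
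\[
\widehat v(a)=\frac{1+\sum_{t:A_t=a}(Y_t-\langle a,\widehat\theta_n\rangle)^2}{1+N_n(a)},\qquad
H_n=\sum_{t\le n}\frac{A_tA_t^\top}{\sqrt{\widehat v(A_t)}},\qquad
\widetilde\theta_n=H_n^{-1}\sum_{t\le n}\frac{A_tY_t}{\sqrt{\widehat v(A_t)}} .
\]
By \eqref{eq:stable}, $H_n$ is invertible with probability tending to one.

\begin{theorem}[Inference under unequal variances]\label{thm:inference}
Let $\mathcal A$ be a finite fixed action set, and suppose that Assumptions~\ref{ass:features}--\ref{ass:gaps} hold in the small-gap regime.
\begin{enumerate}[label=(\roman*)]
\item If $\mathcal A$ is regular, then $(\Zn,\pi_n)\Rightarrow(Z,\int_0^1\pi^{Z_s}\dd s)$, where $Z$ is the unique weak solution of
\begin{equation}\label{eq:SDE}
\dd Z_s=\theta_0\,\dd s+\Sigma(\pi^{Z_s})^{1/2}\,\dd W_s,\qquad Z_0=0 .
\end{equation}
\item Let $\mathcal A$ be regular and $\theta_0=0$. The limit $Z_1$ of $\sqrt n(\widehat\theta_n-\theta_\star^{(n)})$ is Gaussian if and only if $z\mapsto\Sigma(\pi^z)$ is almost everywhere constant. If the D-optimal design is not unique, this condition fails for every $v$ outside a proper linear subspace of $\RR^{\mathcal A}$.
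\item Whether or not $\mathcal A$ is regular,
\[
V_n^{-1/2}H_n\big(\widetilde\theta_n-\theta_\star^{(n)}\big)\Rightarrow\mathcal N(0,I_d).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Robust standard errors do not suffice]
In Remark~\ref{rem:arcsine}, take $v(\pm e_i)=\sigma_\pm^2$ and $\theta_\star^{(n)}=0$. Each coordinate of \eqref{eq:SDE} is an oscillating Brownian motion \citep{KWe78}, whose known marginal law gives
\[
\PP(\widehat\theta_{n,i}>0)\to\frac{\sigma_-}{\sigma_++\sigma_-}.
\]
Dividing by a standard error preserves the sign. So if $\sigma_+\ne\sigma_-$, no studentization of $\widehat\theta_{n,i}$ is asymptotically standard normal.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:inference}}

We use the following theorem of \citet{BP87}. Suppose that $\RR^d$ is divided into finitely many polyhedra, that the diffusion matrix is constant and positive definite on each, and that the drift is bounded and measurable. Then the martingale problem is well posed.

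\begin{proof}[Proof of Theorem~\ref{thm:inference}]
(i) The set $\mathcal P_D$ is a polytope. As $\pi$ ranges over its vertices, the polyhedral cones $\{z:\pi\in F(z)\}$ cover $\RR^d$. Suppose that $z$ is interior to the cone of $\pi$ and that $\pi'\in F(z)$. Then $m(\pi')=m(\pi)$, so $\pi'$ is optimal on the whole cone, and regularity forces $\pi'=\pi$. Thus $\pi^z$ is constant on each of finitely many open cones, whose union omits only a subset of finitely many hyperplanes.

On $\mathcal P_D$ we have $\Sigma(\pi)\succeq(\min v)(M^\star)^{-1}$. By the occupation time formula, a limit point $Z$ from Lemma~\ref{lem:first} spends no time in a hyperplane. By \eqref{eq:selection}, it satisfies $\nu_s=\pi^{Z_s}$ for almost every $s$, and so it solves the martingale problem of \eqref{eq:SDE}. The Bass--Pardoux theorem determines its law.

(ii) A constant coefficient clearly gives a Gaussian limit. Conversely, suppose that $Z_1\sim\mathcal N(0,\Gamma)$. Uniform ellipticity gives $\Gamma\succ0$; let $\varphi$ be the density of $Z_1$. The coefficient in \eqref{eq:SDE} is invariant under positive scaling, so uniqueness gives $Z_s\sim\mathcal N(0,s\Gamma)$.

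Let $\psi$ be smooth and compactly supported in one open cone, on which the coefficient is $\Sigma$. Compute the derivative of $\EE\psi(Z_s)$ at $s=1$ by It\^o's formula and by the heat equation. Comparing the two gives
\[
\int\tr\big((\Sigma-\Gamma)\nabla^2\psi\big)\varphi\,\dd z=0 .
\]
Integration by parts yields $\tr((\Sigma-\Gamma)\nabla^2\varphi)=0$ on the cone, that is,
\[
z^\top\Gamma^{-1}(\Sigma-\Gamma)\Gamma^{-1}z=\tr\big((\Sigma-\Gamma)\Gamma^{-1}\big).
\]
A quadratic form that is constant on an open set is zero. Hence $\Sigma=\Gamma$ on every cone.

If the D-optimal design is not unique, regularity implies that $\mathcal B$ is not a point. Two cones then carry different designs $\pi\ne\pi'$. Constancy requires
\[
\sum_av(a)\big(\pi(a)-\pi'(a)\big)aa^\top=0 .
\]
This is a nontrivial linear condition on $v$, because support points of D-optimal designs are nonzero by \eqref{eq:KW}.

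(iii) Put $Q_t(a)=\sum_{u\le t}\mathbf 1\{A_u=a\}\eta_u$. Then $H_n(\widetilde\theta_n-\theta_\star^{(n)})=\sum_aa\,Q_n(a)/\sqrt{\widehat v(a)}$. With $v$ in place of $\widehat v$, this is the martingale $\sum_tA_t\eta_t/\sqrt{v(A_t)}$. Its increments have bounded fourth moments. Their conditional covariances sum to $nM^\star+o_\PP(n)$ by \eqref{eq:stable}. By the martingale central limit theorem, it suffices to show that, for each $a$,
\begin{equation}\label{eq:plug}
Q_n(a)\big(\widehat v(a)^{-1/2}-v(a)^{-1/2}\big)=o_\PP(\sqrt n).
\end{equation}

On $\{N_n(a)\le n^{1/4}\}$, stopping at the $\lceil n^{1/4}\rceil$th pull gives $Q_n(a)=O_\PP(n^{1/8})$. Also $\widehat v(a)^{-1/2}\le2n^{1/8}$ there, so \eqref{eq:plug} holds on this event.

For the complement, consider the martingale $\sum_{u\le t}\mathbf 1\{A_u=a\}(\eta_u^2-\EE[\eta_u^2\mid\mathcal H_u])$. By Doob's inequality, the probability that its absolute value exceeds $\delta N_t(a)$ while $2^{j-1}<N_t(a)\le2^j$ is at most $C\delta^{-2}2^{-j}$. Sum this bound over $2^j>n^{1/4}$, and use $\widehat\theta_n-\theta_\star^{(n)}\xrightarrow{\PP}0$. We obtain $\widehat v(a)=v(a)+o_\PP(1)$ on $\{N_n(a)>n^{1/4}\}$. Since $Q_n(a)=O_\PP(\sqrt n)$, this proves \eqref{eq:plug}.
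\end{proof}

\section{Conclusion}\label{sec:conclusion}

When gaps are small relative to the exploration bonus, LinUCB behaves as a greedy algorithm whose actions are the D-optimal designs. This gives the limit law of its regret on every fixed compact action set, and the limit law of its allocation in every regular model. The information matrix always has a deterministic limit. The allocation often does not, and the difference matters for inference when noise variances are unequal.

Two questions remain. In a nonregular model, our theorem does not distinguish between designs with the same $M(\pi)$ and $m(\pi)$. This occurs on the Boolean hypercube whenever its D-optimal design is not unique. On a fixed action set such designs have the same regret, and separating them appears to require the dynamics on a shorter time scale. We also give no rate of convergence. The small parameter in our proof is $\kappa_n/\sqrt{\beta_n}$, so convergence may be slow for logarithmic radii.

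\appendix
\section{Proofs of the Technical Results}\label{app}

Appendices~\ref{app:growth}--\ref{app:bayes} use the normalization $M^\star=I_d$ and the notation of Section~\ref{sec:steps}. Put $L=\max|\phi|$ and $\Xi_t=\sum_{u\le t}A_u\eta_u$. The definition of $\widehat\theta_t$ gives
\begin{equation}\label{eq:S}
g_t=V_t^{-1}S_t,\qquad S_t=\Xi_t+\frac{\kappa_n}{\sqrt n}(V_t-V_0)\theta_0-V_0\bar\theta .
\end{equation}
For $t\ge1$ we have $y_t\le\|V_t\|\le Ct$. The identity $y_t=y_{t-1}(1+\|A_t\|_t^2)^{1/d}$ implies
\begin{equation}\label{eq:increment}
y_t-y_{t-1}\ge\frac{y_{t-1}}d\log\big(1+\|A_t\|_t^2\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

\begin{proof}
\emph{The estimate is smaller than the bonus.} We claim that for some $\gamma<1$, with probability tending to one,
\begin{equation}\label{eq:gamma}
\|g_{t-1}\|_{V_{t-1}}\le\gamma\sqrt{\beta_t}\qquad\text{for all }r_n/2\le t\le n .
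\end{equation}
By \eqref{eq:S} and \eqref{eq:potter},
\[
\|g_{t-1}\|_{V_{t-1}}\le\|\Xi_{t-1}\|_t+C\kappa_n\sqrt{t/n}+C\le\|\Xi_{t-1}\|_t+C\varepsilon_n\sqrt{\beta_t}+C .
\]
Since $\varepsilon_n\to0$ and $\beta_t\to\infty$, only the first term matters. Fix $\delta\in(0,1)$.

Suppose that Assumption~\ref{ass:radius}(a) holds. Theorem~1 of \citet{APS11} states that, with probability at least $1-\delta$, for all $t$,
\[
\|\Xi_t\|_{V_t^{-1}}^2\le\sigma^2\Big(\log\frac{\det V_t}{\det V_0}+2\log\frac1\delta\Big).
\]
The right side is at most $\sigma^2d\log t+C_\delta$ for $t\ge1$. Choose $\gamma<1$ with $\gamma^2\liminf_t\beta_t/\log t>\sigma^2d$. Then \eqref{eq:gamma} holds with probability at least $1-\delta$ for all large $n$. As $\delta$ is arbitrary, the claim follows.

Under Assumption~\ref{ass:radius}(b) we argue action by action, as in \citet{LTX26}. For each value $a$ of $\phi$, let $N_t(a)$ be its pull count and $Q_t(a)$ the sum of its noise terms. Ville's inequality gives, for $j\ge1$,
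\[
\PP\Big(\exists t:\ N_t(a)\le2^j,\ Q_t(a)^2>2^{j+1}\sigma^2\log(j^2/\delta)\Big)\le\frac{2\delta}{j^2}.
\]
Take a union bound over $a$ and $j$, and apply the Cauchy--Schwarz inequality. With probability at least $1-C\delta$, for all $t\ge1$,
\[
\|\Xi_t\|_{V_t^{-1}}^2\le\sum_{a:N_t(a)>0}\frac{Q_t(a)^2}{N_t(a)}\le C\log\frac{(1+\log_2t)^2}\delta .
\]
This is $o(\beta_t)$, so \eqref{eq:gamma} holds with $\gamma=1/2$.

\emph{Growth of the determinant.} On the event \eqref{eq:gamma}, inequality \eqref{eq:index} gives
\[
\|A_t\|_t\ge\frac{1-\gamma}{1+\gamma}\,\max_k\|\phi(x_t,k)\|_t .
\]
Let $\omega_t$ be an $\mathcal F_{t-1}$-measurable unit eigenvector for the smallest eigenvalue of $V_{t-1}$. Put $\xi_t=\max_k\langle\phi(x_t,k),\omega_t\rangle^2$. This eigenvalue is at most $y_{t-1}$, so $\|A_t\|_t^2\ge c\,\xi_t/y_{t-1}$. The function $y\mapsto y\log(1+c/y)$ is increasing, and $y_{t-1}\ge y_0>0$. By \eqref{eq:increment}, the increment $y_t-y_{t-1}$ is therefore at least a positive constant whenever $\xi_t\ge1/2$.

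We have $\xi_t\le L^2$ and $\EE[\xi_t\mid\mathcal F_{t-1}]\ge\omega_t^\top M^\star\omega_t=1$. Hence $\PP(\xi_t\ge1/2\mid\mathcal F_{t-1})\ge1/(2L^2)$. By Azuma's inequality, at least $t/(8L^2)$ rounds $u\in(t/2,t]$ have $\xi_u\ge1/2$, except with probability $e^{-ct}$. A union bound shows that $y_t\ge ct$ for all $r_n\le t\le n$, with probability tending to one. On this event,
\[
\lambda_{\min}(V_t)\ge y_t^d/\|V_t\|^{d-1}\ge c't .
\]

\emph{The rescaled estimate.} By \eqref{eq:S} and Doob's inequality, for $1\le T\le n$,
\begin{equation}\label{eq:doob}
\EE\max_{t\le T}|S_t|\le C\big(\sqrt T+\kappa_nT/\sqrt n\big).
\end{equation}
For $t\le r_n$ we have $t|g_t|\le Cr_n\max_{u\le r_n}|S_u|=o_\PP(\kappa_n\sqrt n)$. For $t\ge r_n$ we have $t|g_t|\le C|S_t|$ on $\mathcal E_n$. Thus, for each $\tau\in(0,1]$,
\begin{equation}\label{eq:early}
\sup_{s\le\tau}|\Zn_s|\le C\max_{t\le\tau n}\frac{|S_t|}{\kappa_n\sqrt n}+o_\PP(1).
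\end{equation}
Taking $\tau=1$ and using \eqref{eq:doob} finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

\begin{proof}
The middle inequality in \eqref{eq:det} is the arithmetic--geometric mean inequality. For the last one, note that $\tr V_t\le\tr V_0+\sum_{u\le t}q(x_u)^2$. The summands are bounded and i.i.d., with mean $d$ by \eqref{eq:KW}. The sum is therefore $dt+O_\PP(\sqrt n)$, uniformly in $t\le n$.

For the first inequality, multiply \eqref{eq:index} by $(\|A_t\|_t+\|b\|_t)/\sqrt{\beta_t}\ge0$ and average over $b$. This gives
\[
\frac{y_{t-1}}d\|A_t\|_t^2\ge\zeta_t+D_t,\qquad\zeta_t=\frac{y_{t-1}}d\,\mathsf E_t\|b\|_t^2 .
\]
On $\mathcal E_n$ we have $\|A_t\|_t^2\le C/t$ for $t>r_n$. Using \eqref{eq:increment} and $\log(1+x)\ge x-x^2/2$, we obtain
\begin{equation}\label{eq:onestep}
y_t-y_{t-1}\ge\zeta_t+D_t-C/t .
\end{equation}
The context $x_t$ is independent of $\mathcal F_{t-1}$, and $M(\pi^{j_t})=I_d$. Hence
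\[
\EE[\zeta_t\mid\mathcal F_{t-1}]=\frac{y_{t-1}}d\tr V_{t-1}^{-1}\ge1,
\]
again by the arithmetic--geometric mean inequality. For $t>r_n$, the variables
\[
\big(\zeta_t-\EE[\zeta_t\mid\mathcal F_{t-1}]\big)\,\mathbf 1\{V_{t-1}\succeq c(t-1)I_d\}
\]
are bounded martingale differences. Their partial sums are uniformly $O_\PP(\sqrt n)$, and the indicators equal one on $\mathcal E_n$. Summing \eqref{eq:onestep} proves \eqref{eq:det}, since $y_{r_n}\ge0$ and $r_n+\log n=O(\sqrt n)$.

Finally, $|g_{t-1}|\le C\kappa_n\sqrt n\,t^{-1}\sup_s|\Zn_s|$ for $t>r_n$. Thus, on $\mathcal E_n$,
\[
|D_t|\le C\sqrt{t/\beta_t}\,|g_{t-1}|\le C\varepsilon_n\Big(\frac{n\beta_n}{t\beta_t}\Big)^{1/2}\sup_s|\Zn_s| ,
\]
and \eqref{eq:potter} gives \eqref{eq:Dbound}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}

\begin{proof}
\emph{The design matrix.} Apply Proposition~\ref{prop:det} with a single reference design. Since $\alpha'<1$, \eqref{eq:Dbound} gives $\sum_{t>r_n}|D_t|=O_\PP(\varepsilon_nn)=o_\PP(n)$. Hence both $y_t$ and $\tr V_t/d$ equal $t+o_\PP(n)$, uniformly in $t\le n$. The pairs $(t/n,V_t/n)$ lie in a fixed compact set. A matrix $B\succeq0$ with $(\det B)^{1/d}=\tr B/d=s$ must equal $sI_d$. Compactness now gives \eqref{eq:stable}.

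\emph{The estimate.} By \eqref{eq:stable}, $tV_t^{-1}\to I_d$ in probability, uniformly for $\tau n\le t\le n$. For $s\le\tau$, the bounds \eqref{eq:doob} and \eqref{eq:early} show that both $\Zn_s$ and $S_{\lfloor ns\rfloor}/(\kappa_n\sqrt n)$ are uniformly small in probability when $\tau$ is small. With \eqref{eq:S}, this gives
\begin{equation}\label{eq:expansion}
\sup_{s\le1}\Big|\Zn_s-s\theta_0-\frac{\Xi_{\lfloor ns\rfloor}}{\kappa_n\sqrt n}\Big|\xrightarrow{\PP}0 .
\end{equation}
Burkholder's inequality gives $\EE|\Xi_t-\Xi_u|^4\le C(t-u)^2$. Hence $\Xi_{\lfloor ns\rfloor}/\sqrt n$ is tight with continuous limits, and so is $\Zn$. If $\kappa_n\to\infty$, the limit of $\Zn$ is $s\theta_0$.

\emph{The allocation.} The measures $\Pi^{(n)}$ live on a compact space, so they are tight. Their time marginal is Lebesgue measure, so every limit can be written as $\dd s\,\nu_s$. For continuous $\psi:\mathcal X\to\RR$ and $s\in[0,1]$, the law of large numbers and \eqref{eq:stable} give
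\[
\int_0^s\!\!\int\psi(x)\,\nu_u(\dd x,\dd k)\,\dd u=s\int\psi\,\dd P,\qquad\int_0^sM(\nu_u)\,\dd u=sI_d .
\]
Use a countable dense family of functions $\psi$, and differentiate in $s$. For almost every $s$, the measure $\nu_s$ is a design with $M(\nu_s)=I_d$, so it belongs to $\mathcal P_D$.

\emph{The quadratic variation.} Let $\kappa_n\equiv1$. The processes
\[
\frac{\Xi_t}{\sqrt n}\qquad\text{and}\qquad\frac1n\Big(\Xi_t\Xi_t^\top-\sum_{u\le t}\EE[\eta_u^2\mid\mathcal H_u]A_uA_u^\top\Big)
\]
are $(\mathcal F_t)$-martingales bounded in $L^2$. By \eqref{eq:expansion} and the continuity of $v$, their limits at $t=\lfloor ns\rfloor$ are
\[
Z_s-s\theta_0\qquad\text{and}\qquad(Z_s-s\theta_0)(Z_s-s\theta_0)^\top-\int_0^s\Sigma(\nu_u)\,\dd u .
\]
By uniform integrability, both limits are martingales in the filtration generated by $Z$ and the allocation up to time $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:selection}}\label{app:selection}

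\begin{proof}
Fix $\delta,\tau\in(0,1)$. Write $w(s)=s^{-(1+\alpha)/2}$ and
\[
z_t=\Zn_{(t-1)/n}=\frac{(t-1)g_{t-1}}{\kappa_n\sqrt n}.
\]
Choose $\pi^1,\dots,\pi^J\in\mathcal P_D$ so that the points $m(\pi^j)$ form a $\delta$-net of $\mathcal B$. Let $j_t$ be the first index that maximizes $\langle m(\pi^j),z_t\rangle$. It is $\mathcal F_{t-1}$-measurable, and
\begin{equation}\label{eq:net}
\langle m(\pi^{j_t}),z_t\rangle\ge h(z_t)-\delta|z_t| .
\end{equation}

\emph{Upper bound.} At $t=n$, \eqref{eq:det} gives $\sum_{t>r_n}D_t\le2U_n=o_\PP(\varepsilon_nn)$ on $\mathcal E_n$. Bounding the terms with $t\le\tau n$ by \eqref{eq:Dbound}, we get
\begin{equation}\label{eq:upper}
\frac1{\varepsilon_nn}\sum_{t>\tau n}D_t\le C\tau^{(1-\alpha')/2}\sup_s|\Zn_s|+o_\PP(1),
\end{equation}
where $C$ does not depend on $\delta$ or $\tau$.

\emph{Lower bound.} By \eqref{eq:stable}, $y_{t-1}/t\to1$ and $\sqrt t\,\|a\|_t\to|a|$ in probability, uniformly over $t>\tau n$ and $|a|\le L$. Combine this with \eqref{eq:potter} and $\max_t|z_t|=O_\PP(1)$. Uniformly over $t>\tau n$,
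\[
\frac{D_t}{\varepsilon_n}=\frac{w(t/n)}d\ \mathsf E_t\big[(|A_t|+|b|)\langle b-A_t,z_t\rangle\big]+o_\PP(1).
\]
Now use the identity
\[
(|A_t|+|b|)(b-A_t)=2\big(|b|\,b-|A_t|\,A_t\big)-(|b|-|A_t|)(b+A_t).
\]
By \eqref{eq:KW}, $|b|=q(x_t)\ge|A_t|$ almost surely. The law of large numbers and the trace of \eqref{eq:stable} give
\[
\sum_{t\le n}\big(q(x_t)-|A_t|\big)^2\le\sum_{t\le n}\big(q(x_t)^2-|A_t|^2\big)=o_\PP(n).
\]
By the Cauchy--Schwarz inequality, the last term of the identity contributes $o_\PP(1)$ after averaging over $t$.

Next, the vectors $\mathsf E_t[|b|\,b]-\sqrt d\,m(\pi^{j_t})$ are bounded martingale differences. For $t>\tau n$, the weights $w(t/n)z_t$ are predictable and uniformly $O_\PP(1)$. Truncating the weights at a large constant shows that the weighted sum of these differences is $O_\PP(\sqrt n)$. Together with \eqref{eq:net}, this yields
\begin{equation}\label{eq:lower}
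\frac1{\varepsilon_nn}\sum_{t>\tau n}D_t\ge\frac2{\sqrt d}\int_{s\ge\tau}w(s)\Big[h(\Zn_s)-\delta|\Zn_s|-\frac{|\phi|}{\sqrt d}\langle\phi,\Zn_s\rangle\Big]\dd\Pi^{(n)}-o_\PP(1).
\end{equation}

\emph{Passage to the limit.} As a function of the path and the measure, the integral in \eqref{eq:lower} is continuous at every continuous path and every measure with Lebesgue time marginal. The same is true of the supremum in \eqref{eq:upper}. Hence every limit point satisfies, almost surely,
\[
\int_\tau^1w(s)\big[h(Z_s)-\delta|Z_s|-\langle m(\nu_s),Z_s\rangle\big]\dd s\le C\tau^{(1-\alpha')/2}\sup_s|Z_s| .
\]
Let $\delta\downarrow0$ along a sequence. The remaining integrand is nonnegative, so monotone convergence as $\tau\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}

\begin{proof}
LinUCB is D-efficient by \eqref{eq:stable}. After normalization the prior is $\mathcal N(0,\rho I_d)$. For any policy, the posterior mean of $\theta_0$ is
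\[
\mu_t=\Big(\frac{\sigma^2}\rho I_d+\frac1n\sum_{u\le t}A_uA_u^\top\Big)^{-1}\frac1{\sqrt n}\sum_{u\le t}A_uY_u .
\]
The Bayes regret divided by $\sqrt n$ equals $\EE\max_a\langle a,\theta_0\rangle-\EE T_n$, where $T_n=n^{-1}\sum_t\langle A_t,\mu_{t-1}\rangle$. The variables $T_n$ are bounded in $L^2$, because $\EE|\mu_t|^2\le\EE|\theta_0|^2$.

Consider a D-efficient sequence of policies. The martingale functional central limit theorem, applied given $\theta_0$, shows that
\[
\frac1{\sqrt n}\sum_{u\le ns}A_uY_u\Rightarrow Z_s=s\theta_0+\sigma W_s ,
\]
with $W$ independent of $\theta_0$. Hence $\mu_{\lfloor ns\rfloor}\Rightarrow Z_s/(s+\sigma^2/\rho)$. As in Lemma~\ref{lem:first}, every joint limit point of the allocation has $\nu_s\in\mathcal P_D$ for almost every $s$. Along a convergent subsequence,
\[
\EE T_n\to\EE\int_0^1\frac{\langle m(\nu_s),Z_s\rangle}{s+\sigma^2/\rho}\,\dd s\le\EE\int_0^1\frac{h(Z_s)}{s+\sigma^2/\rho}\,\dd s .
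\]
The right side does not depend on the policy.

For LinUCB, Corollary~\ref{cor:regret} and dominated convergence give $\EE T_n\to\EE\int_0^1\langle\nabla h(Z_s),\theta_0\rangle\dd s$. This equals the upper bound, since $\EE[\theta_0\mid Z_s]=Z_s/(s+\sigma^2/\rho)$ and $\langle\nabla h(z),z\rangle=h(z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:models}}\label{app:models}

\begin{proof}[Proof of part (i)]
Write $\mathcal A=\{a_1,\dots,a_K\}$ and $d_2=d(d+1)/2$. Almost surely, $\mathcal A$ spans $\RR^d$.

\emph{Regularity.} The $d_2+d$ monomials of degrees one and two are linearly independent on the sphere, by parity and homogeneity. A nontrivial combination of them is analytic on a connected manifold, so its zero set is null. Adding points one at a time, we see that almost surely any $d_2+d$ or fewer of the vectors $(a_ia_i^\top,a_i)$ are linearly independent.

The actions have unit norm, so taking traces shows that
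\[
\mathcal P_D=\Big\{\pi\in\RR_+^K:\sum_i\pi(a_i)a_ia_i^\top=M^\star\Big\}.
\]
This polytope is defined by $d_2$ equations, so each edge is supported on at most $d_2+1$ actions. The endpoints of an edge have the same information matrix. By the linear independence just proved, they must have different means. If $F(z)$ is not a point, it contains an edge, and $z$ is orthogonal to the nonzero difference of those means. Such $z$ lie in finitely many hyperplanes.

\emph{Nonuniqueness.} Let $B\ne0$ be symmetric with trace zero, and let $\xi=g^\top Bg$ for a standard Gaussian vector $g$. Then $\EE\xi=0$, $\EE\xi^2=2\tr B^2$, and
\[
\EE\xi^4=3(\EE\xi^2)^2+48\tr B^4\le15(\EE\xi^2)^2 .
\]
H\"older's inequality gives
\[
(\EE\xi^2/15)^{1/2}\le\EE|\xi|=2\EE\xi_+\le2\big(\EE\xi^2\,\PP(\xi>0)\big)^{1/2}.
\]
So every set $\{a:a^\top Ba>0\}$ has spherical measure at least $1/60$. These sets form a class of VC dimension at most $d_2$.

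Split the actions into two halves. By the Vapnik--Chervonenkis inequality, if $K\ge C_0d^2$, then with probability at least $1-e^{-c_0K}$ each half meets every set in the class. On this event, $I_d/d$ lies in the convex hull of the matrices $a_ia_i^\top$ from either half. Otherwise, separation within the matrices of trace one would give a traceless $B\ne0$ with $a_i^\top Ba_i<0$ throughout that half. The matrix $I_d/d$ maximizes the determinant among positive semidefinite matrices of trace one. We thus obtain two D-optimal designs with disjoint supports.
\end{proof}

\begin{proof}[Proof of part (ii)]
Since $P$ has a density, $G\succ0$. The information matrix of any design is block diagonal, and its blocks sum to $G$. By strict concavity, a design is D-optimal exactly when every block equals $G/K$. Then $\|\phi(x,k)\|_\star=\sqrt K\,\ell(x)$, so $F(z)$ is the solution set of \eqref{eq:LP}.

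Let the blocks of $z$ be distinct, and suppose that some $\pi\in F(z)$ randomizes on a set of positive probability. Then there are arms $k\ne l$, a number $\delta>0$ and a set $E$ with $P(E)>0$ on which $\pi(k\mid x)\ge\delta$ and $\pi(l\mid x)\ge\delta$. Put $\Lambda(x)=\langle f(x),z_k-z_l\rangle$, a nonzero affine function.

Let $\psi$ be the residual of $\ell\Lambda$ after orthogonal projection, in $L^2(P|_E)$, onto the polynomials of degree at most two. Extend it by zero outside $E$; it is bounded. For small $\epsilon>0$, add $\epsilon\psi$ to $\pi(k\mid\cdot)$ and subtract it from $\pi(l\mid\cdot)$. This preserves the constraints and increases the objective by $\epsilon\int\psi^2\dd P$. Optimality forces $\psi=0$ almost surely.

Hence $\ell\Lambda$ agrees with a polynomial $Q$ on a set of positive Lebesgue measure. It follows that $\ell^2\Lambda^2=Q^2$ as polynomials. Restrict this identity to a line on which $\Lambda$ is not identically zero. There $\ell^2$ has degree exactly two and is strictly positive, so it has a simple nonreal root. This is not a root of the real affine function $\Lambda$. It is therefore a simple root of $Q^2$, which is impossible.

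Thus no element of $F(z)$ randomizes. The set $F(z)$ is convex, and the midpoint of two different nonrandomized designs does randomize. So $F(z)$ is a single design, and the model is regular. Uniform randomization is also D-optimal and differs from $\pi^z$, which proves nonuniqueness.
\end{proof}

\end{document}
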